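\documentclass[11pt,reqno]{article}
\usepackage[a4paper,width=15cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fw}{^{\rightarrow}}
\newcommand{\bw}{^{\leftarrow}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Li}{Li}
\newcommand{\pfhead}[1]{\bigskip\noindent\textbf{#1}\par\nobreak}

\title{Self-Balancing Sampling in Reverse:\\ The Same Balance with Less Predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random schedule of audits or treatments can be drawn in advance and then used in either direction. Its balance and its entropy do not depend on the direction. We ask whether its predictability does, for the self-balancing sampler, which picks one of $d$ outcomes with probability proportional to $e^{-\beta\cdot\text{count}}$. We prove that (i) for every $d\ge3$ and every $\beta>0$, the reversed schedule is strictly harder to guess; (ii) for fixed $\beta$ and large $d$, reversal lowers an adversary's relative advantage from $(1-e^{-\beta})\log d$ to $\sqrt{2\beta\log d}$; and (iii) for all $d$ and $\beta$, the advantage against the reversed sampler is within an absolute constant factor of the least possible for any equally balanced rule. For fixed $\beta$ this factor tends to $4$ as $d\to\infty$, while the corresponding factor for the forward sampler diverges. The proofs rest on exact formulas for the stationary law and for the guessing probability in both directions.
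\end{abstract}

\section{Introduction}

Suppose an agency must inspect $d$ sites, one at a time, so that all sites are visited about equally often and the next visit is hard to anticipate. Let $N_i(n)$ be the number of visits to site $i$ in the first $n$ steps. The \emph{self-balancing sampler} of McNulty and Raban \cite{MR}, with uniform target and bias $\beta>0$, chooses the next site by the rule
\begin{equation}\label{eq:rule}
\P(X_{n+1}=i\mid X_1,\dots,X_n)=\frac{e^{-\beta N_i(n)}}{\sum_{j=1}^d e^{-\beta N_j(n)}}.
\end{equation}
The rule uses no outside information, so the agency can generate the whole schedule privately beforehand. It then has two options:
\begin{itemize}
\item \emph{Forward}: visit $X_1,X_2,\dots,X_n$.
\item \emph{Reversed}: visit $X_n,X_{n-1},\dots,X_1$.
\end{itemize}

The two schedules have the same entropy and the same gaps between visits, and each stretch of one has the same counts as a stretch of the other. Entropy and imbalance, the quantities from which \cite{MR} derive the sampler, therefore give no reason to prefer either. But \cite{MR} also measure predictability by the success rate of an adversary who guesses the next site, and they remark that the centered counts are not reversible for $d>2$. This suggests a question: \emph{in which direction should the schedule be used?}

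The answer is that it should be reversed. Define the adversary's \emph{edge} to be $\cE$ if the long-run fraction of correct guesses is $(1+\cE)/d$. Define the \emph{spread} to be the average difference between the largest and smallest counts. Reversal strictly lowers the edge whenever $d\ge3$ (Theorem~\ref{thm:main}), and the gain grows with $d$. For fixed $\beta$ and $d\to\infty$, the leading terms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
 & spread & edge\\ \hline
forward sampler & $\sqrt{2\beta^{-1}\log d}$ & $(1-e^{-\beta})\log d$\\
reversed sampler & $\sqrt{2\beta^{-1}\log d}$ & $\sqrt{2\beta\log d}$\\
best rule with this spread & $\sqrt{2\beta^{-1}\log d}$ & $\frac14\sqrt{2\beta\log d}$
\end{tabular}
\end{center}

Informally, the reason is this. The forward adversary bets on the site that is furthest behind, and the chance that this site comes next grows exponentially with its deficit. The backward adversary bets on the site that, in forward time, is furthest ahead. The chance that this site was the latest one drawn grows only linearly with its lead.

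\paragraph*{Related Work.}
McNulty and Raban \cite{MR} find the stationary law of the centered counts when $d=2$, and deduce that the edge is then of order $\sqrt\beta$ as $\beta\downarrow0$. For $d\ge3$ they give a diffusion heuristic and conjecture the same order. Theorem~\ref{thm:limits}(iii) confirms this for the uniform target. Ding and Anantharam \cite{DA} study rule \eqref{eq:rule} as a true self-avoiding walk and obtain cover time and discrepancy bounds. We know of no earlier treatment of the reversed sampler. That a process and its reversal share an entropy rate but may differ in other predictive properties is well known; see \cite{EMC}.

The guessing criterion goes back to Blackwell and Hodges \cite{BH}, who found the least predictable two-arm design with fixed final counts. Kuznetsova \cite{Ku} treats two arms under general boundaries. Spiro \cite{Sp} treats many arms with fixed final counts, and his greedy shuffler is one half of our construction in Theorem~\ref{thm:lower}. The $(1+\varepsilon)$-choice process of Peres, Talwar and Wieder \cite{PTW} has edge at most $\varepsilon$ and spread $O(\varepsilon^{-1}\log d)$, so the reversed sampler is not the only rule of optimal order. Our lower bound uses tools that are standard in balanced allocation, namely exponential potentials \cite{PTW} and window arguments \cite{LS,FGL}. Unlike the bounds in those papers, it assumes only a bound on the time average of the largest sampling probability.

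Our formulas are suggested by Rubin's exponential embedding \cite{Da}, which both \cite{MR} and \cite{DA} use for cover times. They involve the variable $B$ in \eqref{eq:B}, whose law is classical in approximate counting \cite{Fl}, TCP models \cite{DGR} and exponential functionals \cite{BBY}. We claim no novelty for its functional equation or its tail estimates. L\"opker and Palmowski \cite{LP} compute reversed jump rates for piecewise deterministic processes, including TCP processes, and our function $\kappa$ is a rate of that kind. The new ingredient is a concavity property of the law of $B$ (Lemma~\ref{lem:concave}).

\paragraph*{Outline.}
Section~\ref{sec:basic} defines the reversed sampler, computes the accuracy in both directions, and compares the two. Section~\ref{sec:gain} gives a lower bound for arbitrary rules and measures both samplers against it. All proofs are in Appendix~\ref{app}.

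\section{Basic results}\label{sec:basic}

\subsection{Definitions}\label{sec:def}

Throughout, $d\ge2$ and $\beta>0$, and we write
\[
\alpha:=e^{-\beta},\qquad \delta:=e^\beta-1,\qquad \tau:=\beta\log d,\qquad \psi(s):=\frac{s}{1-e^{-s}},\quad\psi(0):=1.
\]
For a vector $x$, let $\osc x:=\max_ix_i-\min_ix_i$. The symbol $\asymp$ means equality up to absolute constant factors.

A \emph{sampling rule} is any random sequence $X_1,X_2,\dots$ in $[d]$. After $n$ steps, the best guess of the next outcome is correct with probability
\[
a_n:=\max_i\P(X_{n+1}=i\mid X_1,\dots,X_n).
\]
The \emph{accuracy}, \emph{edge} and \emph{spread} of the rule are
\[
A:=\limsup_{n\to\infty}\frac1n\sum_{k<n}\E a_k,\qquad \cE:=dA-1,\qquad R:=\limsup_{n\to\infty}\frac1n\sum_{k<n}\E\osc N(k).
\]
We always have $R\ge1/2$, since $\osc N(k)\ge1$ unless $d$ divides $k$.

Under \eqref{eq:rule}, the counts form an irreducible Markov chain on $\LL:=\Z^d/\Z\mathbf 1$. It moves from $x$ to $x+e_i$ with probability $\pi_i(x):=\alpha^{x_i}/\sum_j\alpha^{x_j}$. It has a stationary distribution $\eta$, by \cite{MR} or by Proposition~\ref{prop:stat} below. The times at which all counts are equal therefore cut the sequence into IID finite blocks. The \emph{reversed sampler} is the sequence obtained by reading each block backward. Arrows distinguish the two samplers, as in $\cE\fw$ and $\cE\bw$.

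\begin{proposition}[Reversed sampler]\label{prop:rev}
The reversed sampler is Markovian, with sampling probabilities
\[
\pi\bw_i(-x)=\frac{\eta(x-e_i)\,\pi_i(x-e_i)}{\eta(x)}
\]
and stationary distribution $x\mapsto\eta(-x)$. It has the same entropy rate and the same spread as the forward sampler.
\end{proposition}

We denote the common spread by $R_\beta$. The blocks can be very long, but in practice one can simply read a finite schedule from its end.

\begin{proposition}[Finite schedules]\label{prop:finite}
Let $T$ be uniform on $\{n,\dots,n+d-1\}$ and independent of the forward sampler. As $n\to\infty$, the schedule $X_T,X_{T-1},\dots,X_{T-n+1}$ has average accuracy at most $A\bw+o(1)$ and average spread at most $2R_\beta+o(1)$.
\end{proposition}

\subsection{Exact formulas}\label{sec:exact}

Let $\xi_0,\xi_1,\dots$ be IID exponential variables with mean one, and let
\begin{equation}\label{eq:B}
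B:=\sum_{k\ge0}\alpha^k\xi_k
\end{equation}
have distribution function $F$ and density $f$. Let $B_1,\dots,B_d$ be independent copies of $B$, with maximum $B_{\max}$ and minimum $B_{\min}$.

\begin{proposition}[Stationary distribution]\label{prop:stat}
For $x\in\LL$,
\[
\eta(x)=\frac1d\Big(\sum_i\alpha^{x_i}\Big)\int_0^\infty\prod_jf(t\alpha^{x_j})\,dt.
\]
This is the law of $\big(\lceil\beta^{-1}\log(B_I/B_j)\rceil\big)_{j\in[d]}$, where $I$ is an independent uniform index. In particular,
\begin{equation}\label{eq:R}
\big|R_\beta-\beta^{-1}\E\log(B_{\max}/B_{\min})\big|\le1.
\end{equation}
\end{proposition}

The reversed sampler is governed by the likelihood ratio of $B$ to $\alpha B$,
\[
y(t):=\frac{\alpha f(t)}{f(t/\alpha)}.
\]
The next lemma is our main technical tool.

\begin{lemma}[Concavity]\label{lem:concave}
The function $y$ is a smooth increasing bijection of $(0,\infty)$, and
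\[
y'=\delta y+H(y),
\]
where $H:(0,\infty)\to[0,1)$ is nondecreasing and concave, and $H(1)<\delta$.
\end{lemma}

\begin{proposition}[Accuracy in both directions]\label{prop:acc}
We have
\[
dA\fw=(1-\alpha)\,\E B_{\max},\qquad\qquad dA\bw=\E\int_{\alpha B_{\min}}^{B_{\min}}\frac{dt}{y(t)}.
\]
\end{proposition}

Thus forward predictability depends on the right tail of $B$, and backward predictability on its left tail.

\subsection{Reversal lowers predictability}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $d\ge3$ and every $\beta>0$, we have $\cE\bw<\cE\fw$. For $d=2$ the two edges are equal.
\end{theorem}

The theorem follows, for all $d$ at once, from a comparison of the two tails of $B$ at points of equal density.

\begin{lemma}[Tail comparison]\label{lem:tail}
If $0<t_1<t_2$ and $f(t_1)=f(t_2)$, then $\P(B\le t_1)>\P(\alpha B>t_2)$.
\end{lemma}

\section{The size of the gain}\label{sec:gain}

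\subsection{A lower bound for all sampling rules}\label{sec:lower}

Let $\cE^*(d,\rho)$ be the infimum of the edge over all sampling rules on $[d]$ with spread at most $\rho$. These rules need not be Markovian, symmetric or stationary.

\begin{theorem}\label{thm:lower}
Every sampling rule with finite spread satisfies
\[
\cE\cdot R\ge\frac{\log d}{84}.
\]
Moreover, if $d\to\infty$ and $\rho\to\infty$ with $\rho=o(\log d)$, then $\cE^*(d,\rho)\sim\dfrac{\log d}{2\rho}$.
\end{theorem}

\subsection{Forward and reversed asymptotics}\label{sec:asy}

We first give the order of each quantity over the whole parameter range.

\begin{theorem}\label{thm:orders}
Uniformly in $d\ge2$ and $\beta>0$,
\[
\cE\fw\asymp\min\{\sqrt\tau+\tau,\ \log d\},\qquad \cE\bw\asymp\min\{\sqrt\tau,\ \log d\},\qquad R_\beta\asymp1+\frac{\sqrt\tau}{\beta}.
\]
Furthermore, $\cE\bw\cdot R_\beta\le37\log d$.
\end{theorem}

For $\beta\le1$, reversal therefore removes the term $\tau$, which dominates the forward edge once $\beta\log d$ is large. The next theorem gives sharp constants and describes the crossover. Define
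\[
\mathcal I(s):=\int_0^s\big(1-\psi(-r)\big)\,dr=s-\Li_2(1-e^{-s}),\qquad s\in\mathbb R,
\]
where $\Li_2$ is the dilogarithm. This function is strictly convex, attains its minimum $0$ at $s=0$, and tends to infinity in both directions.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item[(i)] If $\beta$ is fixed and $d\to\infty$, then
\[
\cE\fw\sim(1-e^{-\beta})\log d,\qquad \cE\bw\sim\sqrt{2\beta\log d},\qquad R_\beta\sim\sqrt{2\beta^{-1}\log d}.
\]
\item[(ii)] If $\beta\to0$ and $\beta\log d\to\tau_0\in(0,\infty)$, then
\[
dA\fw\to\psi(s_+),\qquad dA\bw\to\psi(s_-),
\]
where $s_+,s_->0$ solve $\mathcal I(s_+)=\mathcal I(-s_-)=\tau_0$.
\item[(iii)] If $d$ is fixed and $\beta\to0$, then $\cE\fw\sim\sqrt{\beta/2}\;\E\max_{i\le d}Z_i$, where the $Z_i$ are IID standard normal.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower}, \ref{thm:orders} and \ref{thm:limits}(i) immediately give the following.

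\begin{corollary}
There is an absolute constant $C$ such that $\cE\bw\le C\,\cE^*(d,R_\beta)$ for all $d$ and $\beta$. If $\beta$ is fixed and $d\to\infty$, then
\[
\frac{\cE\bw}{\cE^*(d,R_\beta)}\to4,\qquad\qquad\frac{\cE\fw}{\cE^*(d,R_\beta)}\sim2(1-e^{-\beta})\sqrt{2\beta^{-1}\log d}\to\infty.
\]
\end{corollary}

\section{Concluding Remarks}

When a self-balancing schedule can be prepared in advance, reading it backward keeps its entropy and balance and makes it harder to guess. With many outcomes, this brings its predictability to within a constant factor of the optimum.

We have treated only the uniform target. We do not know whether Theorem~\ref{thm:main} holds for unequal biases, where the best guess is no longer determined by the order of the counts. It would also be useful to identify other balancing rules that are improved by reversal.

\appendix
\section{Proof Appendix}\label{app}

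\subsection{Section \ref{sec:def} Proofs: The Reversed Sampler}

Because the chain starts at $0$, stationarity gives $\P(N(k)=x)\le\eta(x)/\eta(0)$ for all $k$ and all $x\in\LL$. By dominated convergence, the time average of the expectation of any $\eta$-integrable function converges to its mean under $\eta$. This applies to $\osc$, by Proposition~\ref{prop:stat}.

\pfhead{Proof of Proposition \ref{prop:rev} (Reversed Sampler)}
\begin{proof}
Since $\eta$ is stationary, the stated $\pi\bw$ is a probability vector. Consider a block $(i_1,\dots,i_\ell)$ that passes through the states $0=x^0,x^1,\dots,x^\ell=0$. Its reversal passes through $-x^\ell,\dots,-x^0$ and draws $i_k$ in state $-x^k$. The factors of $\eta$ telescope, so
\[
\prod_k\pi\bw_{i_k}(-x^k)=\prod_k\pi_{i_k}(x^{k-1}).
\]
Hence the reversed blocks are distributed as the excursions of the chain $\pi\bw$ from $0$. Counting visits per excursion shows that its stationary law is $\eta(-\,\cdot\,)$. The spreads agree because $\osc(-x)=\osc x$. Both entropy rates equal the entropy of a block divided by its mean length.
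\end{proof}

Let $Q_i(x):=\eta(x)\pi_i(x)$ be the stationary flow from $x$ to $x+e_i$. Then
\begin{equation}\label{eq:flows}
A\fw=\sum_{x\in\LL}\max_iQ_i(x),\qquad A\bw=\sum_{x\in\LL}\max_iQ_i(x-e_i).
\end{equation}

\pfhead{Proof of Proposition \ref{prop:finite} (Finite Schedules)}
\begin{proof}
Reveal $T$ and $N(T)$ to the adversary, which can only increase the accuracy. The adversary then knows $N(k)$ before guessing $X_k$. By the Markov property, the best guess succeeds with probability
\[
\sum_{x\in\LL}\max_i\P(N(k-1)=x-e_i)\,\pi_i(x-e_i).
\]
The chain has period $d$, so $\P(N(k)=x)\to d\,\eta(x)$ along $k\equiv\sum_ix_i\pmod d$. By dominated convergence, the average of the display over $d$ consecutive large values of $k$ tends to $A\bw$. Likewise $\E\osc N(T)\to R_\beta$. After $k$ steps the reversed schedule has counts $N(T)-N(T-k)$, whose oscillation is at most $\osc N(T)+\osc N(T-k)$.
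\end{proof}

\subsection{Section \ref{sec:exact} Proofs: Exact Formulas}

Write $B=\xi_0+\alpha B'$, where $B'$ is a copy of $B$ independent of $\xi_0$. Then
\begin{equation}\label{eq:f}
f(t)=\E\big[e^{-(t-\alpha B')};\,\alpha B'\le t\big]=\P(\alpha B'\le t<B)=F(t/\alpha)-F(t).
\end{equation}
So $f$ is smooth, is at most $1$, and tends to zero at $0$ and at $\infty$. It is positive on $(0,\infty)$, because $\P(B'\le t)>0$ for all $t>0$. Differentiating gives
\begin{equation}\label{eq:fprime}
f'(t)=\alpha^{-1}f(t/\alpha)-f(t),\qquad\text{that is,}\qquad \frac{f'}{f}=\frac1y-1.
\end{equation}

\pfhead{Proof of Proposition \ref{prop:stat} (Stationary Distribution)}
\begin{proof}
For $x\in\Z^d$, put $J(x):=\int_0^\infty\prod_jf(t\alpha^{x_j})\,dt$. Since $J(x+\mathbf1)=J(x)/\alpha$, the proposed $\eta$ is well defined on $\LL$. Its flows are $Q_i(x)=\alpha^{x_i}J(x)/d$. By \eqref{eq:fprime},
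\[
0=\int_0^\infty\frac{d}{dt}\prod_jf(t\alpha^{x_j})\,dt=\sum_i\big(\alpha^{x_i-1}J(x-e_i)-\alpha^{x_i}J(x)\big),
\]
which is the balance equation at $x$.

Next fix $i$ and choose the representative with $x_i=0$. By \eqref{eq:f}, we have $f(t\alpha^k)=\P(t\alpha^k\le B<t\alpha^{k-1})$. Conditioning on $B_i=t$ therefore gives
\[
d\,Q_i(x)=J(x)=\P\big(\lceil\beta^{-1}\log(B_i/B_j)\rceil=x_j\text{ for all }j\big).
\]
Summing over $i$ proves the probabilistic description and shows that $\eta$ has mass one. Rounding up changes an oscillation by less than $1$, and $\log B$ is integrable. This gives \eqref{eq:R}.
\end{proof}

\pfhead{Proof of Lemma \ref{lem:concave} (Concavity)}
\begin{proof}
We prove monotonicity and concavity for the partial sums of $B$ by induction, pass to the limit, and then use self-similarity to bound $H(1)$.

\emph{Step 1: partial sums.} Let $F_k$ and $f_k$ be the distribution function and density of $\sum_{j=0}^k\alpha^j\xi_j$. The density $f_k$ is a linear combination of exponentials, is positive on $(0,\infty)$, and has a zero of order $k$ at $0$. As in \eqref{eq:f}, we have $f_k(t)=F_{k-1}(t/\alpha)-F_k(t)$ for $k\ge1$. Thus
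\[
y_k(t):=\frac{\alpha f_k(t)}{f_{k-1}(t/\alpha)}\qquad\text{satisfies}\qquad\frac{f_k'}{f_k}=\frac1{y_k}-1.
\]
In particular, $y_k$ is analytic on $[0,\infty)$ and $y_k(t)\sim t/k$ as $t\to0$. For $k\ge2$, logarithmic differentiation of the definition of $y_k$ gives
\begin{equation}\label{eq:yk}
y_k'=\delta y_k+1-m_k,\qquad m_k(t):=\frac{y_k(t)}{\alpha\,y_{k-1}(t/\alpha)}.
\end{equation}

We claim that $y_k$ is an increasing bijection of $[0,\infty)$ and that $y_k'=\delta y_k+H_k(y_k)$, where $H_k$ is analytic on $[0,\infty)$ with
\[
0<H_k\le1,\qquad H_k'\ge0,\qquad H_k''\le0.
\]
For $k=1$, direct calculation gives $y_1(t)=(e^{\delta t}-1)/\delta$, so $H_1\equiv1$.

\emph{Step 2: induction.} Assume the claim for $k-1$. Take $x:=\alpha y_{k-1}(t/\alpha)\in[0,\infty)$ as the independent variable. Then
\[
\frac{dx}{dt}=\Gamma(x):=\frac{\delta x}{\alpha}+H_{k-1}(x/\alpha),\qquad\text{where}\quad \Gamma>0,\quad\Gamma'>\delta,\quad\Gamma''\le0.
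\]
Let $L(x):=1/m_k=x/y_k$. This function is positive and analytic on $[0,\infty)$, and $L(0)=k/(k-1)>1$. Substituting $y_k=x/L$ in \eqref{eq:yk}, and then differentiating twice in $x$, we obtain
\begin{align}
\Gamma\,(L-xL')&=L\,(L-1+\delta x),\label{eq:L0}\\
x\Gamma L''+(x\Gamma'+2L-1+\delta x)\,L'&=(\Gamma'-\delta)\,L,\label{eq:L1}\\
x\Gamma L'''+(\Gamma+2x\Gamma'+2L-1+\delta x)\,L''&=\Gamma''\,(L-xL')-2L'(L'+\delta).\label{eq:L2}
\end{align}

The right side of \eqref{eq:L1} is positive, so $L'(0)>0$. At a first zero of $L'$ we would have $L''\le0$, which contradicts \eqref{eq:L1}. Hence $L'>0$ and $L>1$ everywhere, and \eqref{eq:L0} gives $L-xL'>0$.

It follows that the right side of \eqref{eq:L2} is negative, so $L''(0)<0$. At a first zero of $L''$ we would have $L'''\ge0$, which contradicts \eqref{eq:L2}. Hence $L''<0$ everywhere.

Since $m_k=1/L<1$, equation \eqref{eq:yk} gives $y_k'>\delta y_k$. So $y_k$ is an increasing bijection of $[0,\infty)$ with an analytic inverse. In terms of $x$ we have $H_k(y_k)=1-1/L\in(0,1)$ and $dy_k/dx=(L-xL')/L^2$. Therefore
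\[
H_k'(y_k)=\frac{L'}{L-xL'}>0,\qquad\frac{d}{dx}H_k'(y_k)=\frac{LL''}{(L-xL')^2}<0.
\]
This proves the claim.

\emph{Step 3: the limit.} Since $F_k\to F$ pointwise, we have $f_k\to f$, $y_k\to y$ and
\begin{equation}\label{eq:m}
m_k(t)\to m(t):=\frac{y(t)}{\alpha\,y(t/\alpha)}\in(0,1].
\end{equation}
The calculation behind \eqref{eq:yk}, applied to \eqref{eq:fprime}, gives $y'=\delta y+1-m\ge\delta y$. So $y$ increases strictly to infinity. Since $H_k\le1$, we also have $y(t)\le(e^{\delta t}-1)/\delta$, so $y(0+)=0$. Define the smooth function $H$ by $H(y(t)):=1-m(t)$. Monotonicity and concavity of $H_k$ are inequalities among two or three of the points $(y_k(t),1-m_k(t))$, so they pass to $H$.

\emph{Step 4: the value at $1$.} Put $z=y(t)$ and $z_+=y(t/\alpha)=z/(\alpha m)$, where $m=1-H(z)$. Logarithmic differentiation of \eqref{eq:m} gives
\begin{equation}\label{eq:H}
\frac{H'(z)\,(\delta z+H(z))}{m}=\delta^2+\frac{m\,\big(H(z_+)-H(z)\big)-H(z)^2}{z}.
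\end{equation}
At $z=1$ we have $m(z_+-1)=\delta+H(1)$. By concavity, $m\,(H(z_+)-H(1))\le H'(1)(\delta+H(1))$. Hence
\[
\delta^2-H(1)^2\ \ge\ H'(1)\,(\delta+H(1))\,\frac{H(1)}{m}\ \ge\ 0.
\]
If $H(1)\ge\delta$, this forces $H(1)=\delta$ and $H'(1)=0$, so $H\equiv\delta$ on $[1,\infty)$. Then \eqref{eq:H} reads $0=\delta^2-\delta^2/z$ for $z>1$, which is false. Thus $H(1)<\delta$.
\end{proof}

By the lemma, $y$ is convex and $y(0+)=0$. We record the consequence that
\begin{equation}\label{eq:kappa}
\kappa(t):=\frac{t}{y(t)}\quad\text{and}\quad m(t)=\frac{\kappa(t/\alpha)}{\kappa(t)}\quad\text{are positive and nonincreasing.}
\end{equation}

\pfhead{Proof of Proposition \ref{prop:acc} (Accuracy in Both Directions)}
\begin{proof}
Let $W(t):=1-F(t/\alpha)$. By \eqref{eq:f} and telescoping,
\[
\sum_{k\ge1}f(t\alpha^k)=F(t),\qquad\sum_{k\le-1}f(t\alpha^k)=W(t),\qquad F+f+W=1.
\]
The flow $Q_i(x)=\alpha^{x_i}J(x)/d$ is largest when $x_i$ is smallest. Summing \eqref{eq:flows} over representatives with $\min_ix_i=0$ gives
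\begin{equation}\label{eq:Af}
dA\fw=\int_0^\infty\big[(F+f)^d-F^d\big]\,dt.
\end{equation}
In the other direction, the definitions of $y$ and $\kappa$ give
\[
d\,Q_i(x-e_i)=\alpha^{x_i-1}J(x-e_i)=\int_0^\infty\frac{\kappa(t\alpha^{x_i})}{t}\prod_jf(t\alpha^{x_j})\,dt.
\]
By \eqref{eq:kappa}, this is largest when $x_i$ is largest. Summing over representatives with $\max_ix_i=0$ gives
\begin{equation}\label{eq:Ab}
dA\bw=\int_0^\infty\big[(W+f)^d-W^d\big]\,\frac{dt}{y}.
\end{equation}
The brackets in \eqref{eq:Af} and \eqref{eq:Ab} equal $\P(\alpha B_{\max}\le t<B_{\max})$ and $\P(\alpha B_{\min}\le t<B_{\min})$, respectively. Tonelli's theorem finishes the proof.
\end{proof}

\subsection{Section \ref{sec:main} Proofs: Reversal Lowers Predictability}

\pfhead{Proof of Lemma \ref{lem:tail} (Tail Comparison)}
\begin{proof}
Let $G(z):=\delta z+H(z)$. For $z>1$, Lemma~\ref{lem:concave} gives
\[
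G(z)-zG(1/z)=\delta(z-1)+H(z)-zH(1/z)\ge(z-1)\big(\delta-H(1/z)\big)>0.
\]
Define $\ell$ by $\ell(y(t))=\log f(t)$. By \eqref{eq:fprime}, $\ell'(z)=(1-z)/(zG(z))$. So $\ell$ increases strictly on $(0,1]$ and decreases strictly on $[1,\infty)$. For $z>1$,
\[
\frac{d}{dz}\big[\ell(z)-\ell(1/z)\big]=\frac{z-1}{z}\left(\frac1{zG(1/z)}-\frac1{G(z)}\right)>0,
\]
and therefore $\ell(z)>\ell(1/z)$.

For $0<c<\max f$, the equation $f(t)=c$ has exactly two roots $t_1(c)<t_2(c)$. The values $z_j:=y(t_j)$ satisfy $z_1<1<z_2$. Since $\ell(z_1)=\ell(z_2)>\ell(1/z_2)$, we conclude that $z_1z_2>1$.

Now put $D(c):=F(t_1)-W(t_2)=F(t_1)+F(t_2)+c-1$. As $c\downarrow0$, we have $t_1\to0$ and $t_2\to\infty$, so $D(c)\to0$. Since $f/f'=y/(1-y)$,
\[
D'(c)=\frac{z_1}{1-z_1}+\frac{z_2}{1-z_2}+1=\frac{z_1z_2-1}{(1-z_1)(z_2-1)}>0.
\]
Hence $D(c)>0$, as required.
\end{proof}

\pfhead{Proof of Theorem \ref{thm:main}}
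\begin{proof}
Consider the polynomial $K(c,w):=((w+c)^d-w^d)/c$. It satisfies
\[
\int_0^1K(0,w)\,dw=1,\qquad\partial_cK(c,w)=\sum_{j=2}^d(j-1)\binom djc^{j-2}w^{d-j}.
\]
Since $F'=f$ and $-W'=f/y$, formulas \eqref{eq:Af} and \eqref{eq:Ab} become
\[
dA\fw=\int_0^\infty K(f,F)\,F'\,dt,\qquad dA\bw=\int_0^\infty K(f,W)\,(-W')\,dt.
\]
Write $K(f,w)=K(0,w)+\int_0^f\partial_cK(c,w)\,dc$ and exchange the order of integration. With $t_j=t_j(c)$ as in the previous proof,
\[
\cE\fw=\int_0^{\max f}\!\!\int_{F(t_1)}^{F(t_2)}\partial_cK(c,w)\,dw\,dc,\qquad
\cE\bw=\int_0^{\max f}\!\!\int_{W(t_2)}^{W(t_1)}\partial_cK(c,w)\,dw\,dc.
\]
The two inner intervals have the same length, because $F(t_j)+W(t_j)=1-c$ for $j=1,2$. By Lemma~\ref{lem:tail}, the first is a translate of the second strictly to the right. For $c>0$, the integrand is strictly increasing in $w\ge0$ if $d\ge3$, and it is constant if $d=2$.
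\end{proof}

\subsection{Section \ref{sec:lower} Proofs: The Lower Bound}

Write $h_k:=\sum_{j=1}^k1/j$ for the harmonic numbers, with $h_0=0$.

\pfhead{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We prove one inequality suited to large spread and one suited to small spread, and then construct a rule that matches the second.

\emph{Step 1: large spread.} Let $s:=(\log d)/(2R)$, and define
\[
\Psi(x):=-\frac1s\log\Big(\frac1d\sum_ie^{-sx_i}\Big)\ge\min_ix_i,\qquad w_i:=\frac{e^{-sx_i}}{\sum_je^{-sx_j}}.
\]
For $w\in[0,1]$, the function $u\mapsto\log(1-w+we^{-u})$ has value $0$ and derivative $-w$ at $0$. Its second derivative is at least $w(1-w)e^{-u}$ for $u\ge0$. Hence
\[
0\le\Psi(x+e_i)-\Psi(x)\le w_i-\gamma\,w_i(1-w_i),\qquad\gamma:=1-\frac1{\psi(s)}\ge\frac{s}{s+2}.
\]
If $\osc x\le2R$, then any two weights are within a factor $d$ of each other. In that case $\max_iw_i\le2/3$, so $\sum_iw_i(1-w_i)\ge1/3$. Bounding every sampling probability by $a_k$, and using $a_k\ge1/d$, we get
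\[
\E\Psi(N(k+1))-\E\Psi(N(k))\le\E a_k-\frac{\gamma}{3d}\,\P\big(\osc N(k)\le2R\big).
\]
Average this over $k<n$, along a sequence of $n$ on which $\E\osc N(n)$ is bounded. The left side averages to at least $1/d-o(1)$. By Markov's inequality, the probabilities average to at least $1/2-o(1)$. Therefore
\begin{equation}\label{eq:low1}
\cE\ge\frac\gamma6\ge\frac{\log d}{6(\log d+4R)}.
\end{equation}

\emph{Step 2: small spread.} Let $\Delta_k:=k/d-\min_iN_i(k)\le\osc N(k)$, and let $S_k:=\{i:N_i(k)<k/d+1\}$. The centered counts sum to zero, so $d-|S_k|\le|S_k|\Delta_k$. Hence $h_{|S_k|}\ge\log d-\log(1+\Delta_k)$.

Fix $k$. For $j\ge k$, let $U_j$ be the number of members of $S_k$ not drawn in steps $k+1,\dots,j$. Given the past, $U_j$ decreases at the next step with probability at most $a_jU_j$. So $h_{U_j}$ decreases by at most $a_j$ in conditional expectation. For each integer $l\ge0$, it follows that
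\[
\P(U_{k+l}=0)\,\log d\le\sum_{j=k}^{k+l-1}\E a_j+\E\log(1+\Delta_k).
\]
If $U_{k+l}>0$, then $d(1+\Delta_{k+l})>l$. Put $\lambda:=\log\frac d{1+R}$. Averaging over $k$ and applying Jensen's inequality gives
\[
\liminf_{n\to\infty}\frac1n\sum_{k<n}\P\big(d(1+\Delta_k)>l\big)\ge\frac{(\lambda-lA)_+}{\log d}.
\]
The variable $d(1+\Delta_k)$ is an integer. Summing over $l\ge0$ and using Fatou's lemma, we get $d(1+R)\ge\lambda_+^2/(2A\log d)$. That is,
\begin{equation}\label{eq:low2}
(1+\cE)(1+R)\ge\frac{\lambda_+^2}{2\log d}.
\end{equation}

If $R\ge\frac1{10}\log d$, then \eqref{eq:low1} gives $\cE R\ge\frac1{84}\log d$. Otherwise $\lambda\ge0.9\log d$. Since $1+R\le3R$, inequality \eqref{eq:low2} then gives $(1+\cE)R\ge0.135\log d$, so $\cE R\ge0.035\log d$. This proves the first assertion. In the regime of the second, \eqref{eq:low2} also gives $\cE^*(d,\rho)\ge(1-o(1))(\log d)/(2\rho)$.

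\emph{Step 3: a matching rule.} Let $g:=\rho\sqrt{\rho/\log d}=o(\rho)$ and $b:=\lfloor2(\rho-g-1)\rfloor\sim2\rho$. Use independent blocks of $bd$ steps. After $k$ steps of a block, draw uniformly among the outcomes whose count within the block is less than $\min\{b,\,k/d+g\}$. Each block contains every outcome exactly $b$ times. After $k$ steps all counts lie in $[0,k/d+g+1]$, so $R\le b/2+g+1\le\rho$.

While $k/d+g\le b$, at least $d-k/(k/d+g)\ge dg/b$ outcomes are eligible. These steps contribute at most $b^2/g=o(\log d)$ to the sum of the $a_k$ over the block.

Each remaining step is uniform among the outcomes with count below $b$. Generate these steps with independent rate-one Poisson clocks, stopping each clock when its outcome reaches count $b$. The conditional mean duration of a step is then exactly $a_k$. So these steps contribute, in expectation, at most the expected maximum of $d$ Gamma$(b,1)$ variables. For every $\theta\in(0,1)$, that is at most
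\[
\theta^{-1}\big(\log d-b\log(1-\theta)\big)=(\theta^{-1}+o(1))\log d.
\]
Letting $\theta\uparrow1$ gives $dA\le(1+o(1))(\log d)/b$, as required.
\end{proof}

\subsection{Section \ref{sec:asy} Proofs: Asymptotics}

For $\theta<1$, let $\Lambda(\theta):=\log\E e^{\theta B}=-\sum_{k\ge0}\log(1-\theta\alpha^k)$. Then
\begin{equation}\label{eq:max}
h_d+\frac\alpha{1-\alpha}\le\E B_{\max}\le\min\Big\{\frac{h_d}{1-\alpha},\ \frac{\log d+\Lambda(\theta)}\theta\Big\},\qquad0<\theta<1.
\end{equation}
The lower bound comes from choosing the copy with the largest $\xi_0$. The upper bounds come from maximizing term by term and from Jensen's inequality.

For the reversed sampler, define
\[
\varphi(t):=\int_{\alpha t}^t\kappa(u)\frac{du}u,\qquad\Phi(r):=\varphi(e^{-r}/\beta),\qquad V:=-\log(\beta B_{\min}).
\]
By \eqref{eq:kappa}, $\Phi$ is positive and nondecreasing on $\mathbb R$. Proposition~\ref{prop:acc} says that $dA\bw=\E\Phi(V)$.

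\begin{lemma}\label{lem:est}
For all $d\ge2$ and $\beta>0$, the following hold.
\begin{enumerate}
\item[(a)] $\E V_+^2\le2\beta(1+\log d)\le5\tau$.
\item[(b)] $\log\Phi(r)\le\Phi(r)-r-e^{-r}/\psi(\beta)\le\log\Phi(r+\beta)$ for all real $r$.
\item[(c)] $\Phi(r)\le1+2r+2\sqrt\beta$ for $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r\ge0$, comparing the sum with an integral gives
\[
-\beta\Lambda(1-e^r)\ge\int_0^{e^r-1}\frac{\log(1+z)}z\,dz=\int_0^r\psi(s)\,ds\ge\int_0^r(s+e^{-s})\,ds=\frac{r^2}2+1-e^{-r}.
\]
The Chernoff bound with $\theta=1-e^r$ now gives $\P(\beta B\le e^{-r})\le e^{-r^2/(2\beta)}$. Thus $\P(V_+^2>u)\le\min\{1,de^{-u/(2\beta)}\}$, and we integrate over $u$.

(b) By \eqref{eq:fprime} and the definition of $\kappa$,
\begin{equation}\label{eq:phi}
\varphi(t)-(1-\alpha)t=\log\frac{f(t)}{f(\alpha t)}=\log\frac{\kappa(\alpha t)}{t}.
\end{equation}
Since $\kappa$ is nonincreasing, $\varphi(t)\le\beta\kappa(\alpha t)\le\varphi(\alpha t)$. Now set $t=e^{-r}/\beta$.

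(c) Let $S(r):=1+2r+2\sqrt\beta$. The function $\exp(r+1-e^{-r})$ equals $1$ at $0$ and has derivative at least $2$ on $[0,\infty)$. Hence, for $r\ge0$,
\[
\exp\big(S(r)-r-e^{-r}\big)\ge(1+2r)\,e^{2\sqrt\beta}\ge1+2r+2\sqrt\beta+2\beta=S(r+\beta).
\]
Put $u(r):=\log(\Phi(r)/S(r))$. Combining the last display with (b) and $\psi(\beta)\ge1$ gives
\[
u(r+\beta)\ge\Phi(r)-S(r)\ge S(r)\,u(r).
\]
If $u(r)>0$ for some $r\ge0$, then $u(r+k\beta)\ge(1+2\sqrt\beta)^ku(r)$ grows exponentially in $k$. But with $t=e^{-r}/\beta$, \eqref{eq:kappa} gives
\[
\Phi(r+k\beta)\le\beta\kappa(\alpha^{k+1}t)\le\beta\kappa(t)\,m(t)^{-k-1},
\]
so $u(r+k\beta)$ grows at most linearly. Hence $u\le0$ on $[0,\infty)$.
\end{proof}

\pfhead{Proof of Theorem \ref{thm:orders}}
\begin{proof}
For $0<\theta\le1/2$, we have $\Lambda(\theta)\le(\theta+\theta^2)/(1-\alpha)$. Proposition~\ref{prop:acc} and \eqref{eq:max} then give $\cE\fw\le\tau/\theta+\theta$. Taking $\theta=\min\{1/2,\sqrt\tau\}$, and using the other two bounds in \eqref{eq:max}, we obtain
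\begin{equation}\label{eq:fw}
(1-\alpha)(h_d-1)\le\cE\fw\le\min\{2\sqrt\tau+2\tau,\ \log d\}.
\end{equation}
Parts (a) and (c) of Lemma~\ref{lem:est} give $\cE\bw\le2\sqrt{5\tau}+2\sqrt\beta\le7\sqrt\tau$. Together with Theorem~\ref{thm:main}, this yields
\begin{equation}\label{eq:bw}
\cE\bw\le\min\{7\sqrt\tau,\ \log d\}.
\end{equation}
Next, $\beta\,\E B_{\max}=\psi(\beta)(1+\cE\fw)\le e^{\beta+2\sqrt\tau}$. By \eqref{eq:R} and Jensen's inequality,
\begin{equation}\label{eq:Rup}
R_\beta\le1+\beta^{-1}\big(\sqrt{5\tau}+\beta+2\sqrt\tau\big)\le2+5\sqrt\tau/\beta.
\end{equation}
Hence $\cE\bw R_\beta\le2\log d+35\tau/\beta=37\log d$.

For the lower bounds, Theorem~\ref{thm:lower} gives $\cE\bw R_\beta\ge\frac1{84}\log d$. With \eqref{eq:Rup}, this gives the lower bound on $\cE\bw$. With \eqref{eq:bw} and $R_\beta\ge1/2$, it gives the lower bound on $R_\beta$. Finally, $\cE\fw\ge\cE\bw$, and the left side of \eqref{eq:fw} is $\asymp\min\{\tau,\log d\}$. These two facts give the lower bound on $\cE\fw$.
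\end{proof}

\pfhead{Proof of Theorem \ref{thm:limits}}
\begin{proof}
(i) Taking $\theta$ close to $1$ in \eqref{eq:max} shows that $\E B_{\max}\sim\log d$. This gives the asymptotics of $\cE\fw$.

Parts (b) and (c) of Lemma~\ref{lem:est} show that $\Phi(r)\sim r$ as $r\to\infty$. Let $u_k:=\alpha^k/\beta$. By \eqref{eq:phi}, $\log f(u_k)-\log f(u_{k+1})\sim k\beta$, and hence $\log f(u_k)\sim-\beta k^2/2$. Fix $\varepsilon\in(0,1)$ and take $k=\lceil(1-\varepsilon)\sqrt{2\tau}/\beta\rceil$. By \eqref{eq:f}, $d\,F(u_k)\ge d\,f(u_{k+1})\to\infty$. So $V\ge k\beta\ge(1-\varepsilon)\sqrt{2\tau}$ with probability tending to one. With Lemma~\ref{lem:est}(a), this shows that $\E V_+\sim\sqrt{2\tau}$. Since $\Phi(r)\sim r$ and $\Phi$ is positive and nondecreasing, we get $dA\bw=\E\Phi(V)\sim\sqrt{2\tau}$.

Finally, $\E V_-\le\beta\,\E B=O(1)$, and $\E\log\xi_0\le\E\log B_{\max}\le\log\E B_{\max}=O(\log\log d)$. Thus \eqref{eq:R} gives $R_\beta\sim\sqrt{2\tau}/\beta$.

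(ii) As $\beta\to0$, Riemann summation gives $\beta\Lambda(\theta)\to\Li_2(\theta)$ for every $\theta<1$. The limit is smooth and strictly convex. Its derivative at $\theta=1-e^{-s}$ is $\psi(s)$, which ranges over all of $(0,\infty)$. Its Legendre transform at $\psi(s)$ is $\mathcal I(s)$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} therefore gives, for $s>0$,
\[
\beta\log\P\big(\beta B>\psi(s)\big)\to-\mathcal I(s),\qquad\beta\log\P\big(\beta B<\psi(-s)\big)\to-\mathcal I(-s).
\]
Since $\beta\log d\to\tau_0$, it follows that $\beta B_{\max}\to\psi(s_+)$ and $\beta B_{\min}\to\psi(-s_-)$ in probability. The bound $\P(\beta B_{\max}>u)\le\exp\{(\tau+\beta\Lambda(1/2)-u/2)/\beta\}$ gives uniform integrability of $\beta B_{\max}$. Hence $dA\fw\to\psi(s_+)$.

The functions $\Phi$ are nondecreasing and, by Lemma~\ref{lem:est}(c), locally uniformly bounded. By Helly's theorem, they have subsequential pointwise limits. Let $\Phi_0$ be one of them. By Lemma~\ref{lem:est}(b), at every continuity point $r>0$ we have $\Phi_0(r)>0$ and
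\[
\Phi_0(r)-\log\Phi_0(r)=r+e^{-r}.
\]
This equation has two roots: $e^{-r}$ and a root $v(r)>1$. If $\Phi_0(r)=e^{-r}$, then $\Phi_0$ would be strictly larger at smaller positive continuity points, which is impossible. Hence $\Phi\to v$ on $(0,\infty)$. The convergence is locally uniform because the functions are monotone and $v$ is continuous.

We have $\psi(s)-\psi(-s)=s=\log\psi(s)-\log\psi(-s)$. So $v(r)=\psi(s)$ when $e^{-r}=\psi(-s)$. It follows that $\Phi(V)\to\psi(s_-)$ in probability. By parts (a) and (c) of Lemma~\ref{lem:est}, $\Phi(V)$ is bounded in $L^2$. Therefore $dA\bw\to\psi(s_-)$.

(iii) The variable $(1-\alpha)B$ has mean $1$ and variance $(1-\alpha)/(1+\alpha)\sim\beta/2$. It is a weighted sum of IID variables whose largest weight is $o(\sqrt\beta)$, so it is asymptotically normal by Lindeberg's theorem. The maximum of $d$ standardized copies is bounded in $L^2$, so its mean converges to $\E\max_iZ_i$. The claim follows from Proposition~\ref{prop:acc}.
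\end{proof}

\end{document}
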